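# Online Parametric Maximum Flows with Few Arc Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Tardos [10] showed that $k$ maximum flows in a monotone parametric network with $n$ nodes and $m$ arcs can be computed on line in $O(n^3+kn)$ time when the parameter values arrive in order. This can be far less than $km$, so consecutive flows must often agree on most arcs. We ask how few arc values need to change. We show that $O(m\log^2 n+kn)$ changes suffice, for arbitrary real capacities. The best bound we can extract from earlier work is $O(nm+kn)$, and $\Omega(m+kn)$ changes can be necessary. If the fixed capacities lie within a constant factor of each other, we obtain the tight bound $O(n^2+kn)$. If the values arrive in any order, and each flow may be described by its differences from any one earlier flow, then $O(m\log^3 n+kn)$ changes suffice. These bounds count changes and not running time: each flow takes one or two minimum cost flow computations. We apply the method to the *migration of divisible jobs* between machines.

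## 1 Introduction and Background

A *network* $G$ has $n$ nodes, including a source $s$ and a sink $t$, and $m$ arcs, no two of them parallel. The set of nodes other than $s$ and $t$ is denoted by $N$. An arc with both ends in $N$ is an *inner arc*, and has a fixed positive real capacity $c(e)$. In a *monotone parametric network* the remaining arcs have the form $(s,v)$ or $(v,t)$ with $v\in N$. Their capacities $c_v(\lambda)$ and $\hat c_v(\lambda)$ are nonnegative, with $c_v$ nondecreasing and $\hat c_v$ nonincreasing. A missing arc has capacity zero. We write $G(\lambda)$ for the network at the value $\lambda$.

An *online* algorithm receives values $\lambda_1,\dots,\lambda_k$ one at a time, each with its capacities. It must name a maximum flow $f_i$ of $G(\lambda_i)$ before it sees $\lambda_{i+1}$. With $f_0=0$, a *change* is a pair $(i,e)$ such that $f_i(e)\ne f_{i-1}(e)$. We study how many changes an online algorithm must make. Any algorithm that keeps its flow explicitly has to pay for each of them, as does anyone who puts the flows into effect. The bounds are stated and compared with earlier work in Sections 2 and 3. This section collects the standard tools.

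A *pseudoflow* $x$ assigns a value $0\le x(e)\le c(e)$ to each inner arc. Let $\mathrm{out}_x(v)$ be its net flow out of $v$. Given a *supply vector* $b\in\mathbb R^N$, the *excess* of $v$ is $\mathrm{ex}(v)=b(v)-\mathrm{out}_x(v)$. A node with negative excess is a *deficit node*. The *total excess* is $\sum_v\max\{\mathrm{ex}(v),0\}$. For a function on nodes, its value on a set means its sum over that set.

The *residual graph* has node set $N$. Each inner arc $e$ contributes a forward copy of capacity $c(e)-x(e)$ and a backward copy of capacity $x(e)$. Copies of capacity zero are omitted. We write $r(a)$ for the capacity of a residual arc $a$, and $r(X,Y)$ for the total residual capacity from $X$ to $Y$. We call $x$ *settled* for $b$ if no residual path leads from a node of positive excess to a deficit node. For $Y\subseteq N$ define

$$g_b(Y)=c(Y,N\setminus Y)-b(Y)=r(Y,N\setminus Y)-\mathrm{ex}(Y). \tag{1}$$

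The function $g_b$ is submodular and does not depend on $x$.

Let $b_\lambda(v)=c_v(\lambda)-\hat c_v(\lambda)$, which is nondecreasing in $\lambda$. Let $Q(\lambda)$ be the polytope of maximum flows of $G(\lambda)$, restricted to the inner arcs.

**Lemma 1.1** *The total excess of a pseudoflow is at least $-\min g_b$, with equality exactly when it is settled for $b$. A pseudoflow $x$ lies in $Q(\lambda)$ exactly when it is settled for $b_\lambda$ and*

$$-\hat c_v(\lambda)\le \mathrm{out}_x(v)\le c_v(\lambda)\quad\text{for all } v\in N. \tag{2}$$

**Proof** By (1), the total excess is at least $\mathrm{ex}(Y)\ge -g_b(Y)$ for every $Y$. If $x$ is settled, equality holds for the set of nodes reachable from nodes of positive excess. If $x$ is not settled, pushing flow along a residual path lowers the total excess.

Condition (2) says that $x$ extends to a flow of $G(\lambda)$. The best extension puts $\min\{c_v(\lambda),\hat c_v(\lambda)+\mathrm{out}_x(v)\}$ on $(s,v)$. Its value is therefore $\sum_v c_v(\lambda)$ minus the total excess for $b_\lambda$. The cut $\{s\}\cup Y$ has capacity $\sum_v c_v(\lambda)+g_{b_\lambda}(Y)$, and the second claim follows from the max-flow min-cut theorem. $\square$

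### 1.1 Growing a ball

We need the region growing argument of Leighton and Rao [12], in the form given by Garg, Vazirani and Yannakakis [7]. We include a proof for residual graphs.

**Lemma 1.2** *Let the residual arcs have lengths $q\ge0$. Let $\omega(u)$ be at least the sum of $r(a)q(a)$ over the residual arcs leaving $u$, and suppose $\omega(N)>0$. Let $v$ be at distance at least $R>0$ from every deficit node. Let $Z\subseteq N\setminus\{v\}$ and $\nu\ge1$. Then, in the residual graph with $Z$ deleted, some ball $X$ around $v$ contains no deficit node and satisfies*

$$r\bigl(X,N\setminus(X\cup Z)\bigr)\le\frac{\ln(\nu+1)}{R}\Bigl(\omega(X)+\frac{\omega(N)}{\nu}\Bigr).$$

**Proof** Delete $Z$, let $d(u)$ be the distance from $v$ to $u$, and put $X_\rho=\{u:d(u)\le\rho\}$. For $\rho<R$ this ball has no deficit node. Define

$$A(\rho)=\frac{\omega(N)}{\nu}+\sum_{u\in X_\rho}\ \sum_{a\text{ leaving }u} r(a)\min\{q(a),\rho-d(u)\}.$$

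The function $A$ is continuous and piecewise linear. It satisfies $A(0)=\omega(N)/\nu$ and

$$A(\rho)\le A(0)+\omega(X_\rho)\le(\nu+1)A(0).$$

An arc $a$ from $u\in X_\rho$ to a node outside $X_\rho$ has $q(a)>\rho-d(u)$. Hence the right derivative $A'(\rho)$ is at least the capacity leaving $X_\rho$. Since $\ln A$ grows by at most $\ln(\nu+1)$ on $[0,R]$, some $\rho\in[0,R)$ has $A'(\rho)\le A(\rho)\ln(\nu+1)/R$. Take $X=X_\rho$. $\square$

## 2 Monotone parametric flow and the number of changes

Gallo, Grigoriadis and Tarjan [6] computed the $k$ flows on line in $O(n^3+kn^2)$ time when the values are given in order. Gusfield and Tardos [10] reduced this to $O(n^3+kn)$. Their proof also bounds the number of changes by $O(nm+kn)$. Indeed, an inner arc used for $\lambda_i$ is either passed by a current-arc pointer during that computation or lies under a pointer at its end, and the pointers advance $O(nm)$ times in all.

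The closest result to ours concerns matchings. Bernstein, Holm and Rotenberg [1] proved that shortest augmenting paths maintain a maximum bipartite matching with $O(n\log^2n)$ replacements as $n$ nodes of one side arrive. Buchbinder et al. [3] extended this to the intersection of a partition matroid with an arbitrary matroid. Both results concern unit elements whose replacements all cost the same. Cutting a network into units gives a bound that grows with the capacities.

For online flows, Gupta, Kumar and Stein [8] and Krishnaswamy, Li and Suriyanarayana [11] bound the amount of rerouting, but allow the capacities to be exceeded. The almost linear time dynamic algorithms of [2] and [4] solve threshold and approximate flow problems. They do not give an exact maximum flow after each update.

### 2.1 Main Result: The maximum flows drift slowly

**Theorem 2.1** *In a monotone parametric network with real capacities, if $\lambda_1,\dots,\lambda_k$ are given in increasing or in decreasing order, then maximum flows can be chosen on line with $O(m\log^2n+kn)$ changes in total. Each flow is found by one minimum cost flow computation.*

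We deduce this from a statement about the polytopes $Q(\lambda)$ themselves. Give each inner arc a *price* $p(e)>0$, and put

$$\|x\|=\sum_e p(e)|x(e)|,\qquad W=\sum_e p(e)c(e).$$

The *drift* from $\mu$ to $\lambda$ is

$$h(\mu,\lambda)=\max_{x\in Q(\mu)}\ \min_{y\in Q(\lambda)}\|x-y\|.$$

A single drift can be as large as $W$. The sum of arbitrarily many is not much larger.

**Theorem 2.2** *For any positive prices and any increasing or decreasing sequence $\lambda_1,\dots,\lambda_k$,*

$$\sum_{i=2}^k h(\lambda_{i-1},\lambda_i)\le16\ln(n+1)\,(4+\log_2n)\,W.$$

Each term starts from the worst maximum flow at $\lambda_{i-1}$. We will use this freedom twice: to round the flow after every step, and to handle values given out of order.

The plan, as in [1], is to bound the amount of flow sent along long paths and then sum over the lengths. In [1] that amount is bounded through a balanced fractional assignment. We use a direct charging argument, which lets us choose a different measure of volume for each length. This is what removes the dependence on the numbers.

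Give the forward and backward copy of each inner arc fixed nonnegative lengths, not both zero. Suppose that $x$ is settled for $b$, and that a node $v$ of excess zero can reach a deficit node. An *augmentation* from $v$ takes a shortest simple residual path from $v$ to the set of deficit nodes, sends $\delta>0$ units along it, and raises $b(v)$ by $\delta$. The *amount* $\delta$ may not exceed any residual capacity on the path, or the deficit at its end. The *cost* of the augmentation is $\delta$ times the length of the path.

An augmentation leaves the total excess unchanged. It also leaves $x$ settled, because the path avoids every node reachable from a node of positive excess.

A *run* is a finite sequence of pairs $(b,x)$, with $x$ settled for $b$ and $b$ nondecreasing, in which some of the transitions are augmentations. The other transitions are unrestricted and may replace $x$ entirely. The cost of a run is the total cost of its augmentations.

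**Lemma 2.3** *If $x$ is settled for $b$ and $b'\ge b$, then there is a run from $(b,x)$ to some $(b',x')$ in which the pseudoflow changes only by augmentations.*

**Proof** Treat the nodes one at a time. While $b(v)<b'(v)$, do the following.

- If $v$ is a deficit node, raise $b(v)$ until the deficit vanishes or $b(v)=b'(v)$.
- If $v$ can reach no deficit node, set $b(v)=b'(v)$.
- Otherwise $\mathrm{ex}(v)=0$, since $x$ is settled. Augment from $v$ by the largest permitted amount that is at most $b'(v)-b(v)$.

Each step keeps $x$ settled. Termination follows as in Edmonds and Karp [5]. Every augmentation reaches the target $b'(v)$, removes a deficit node, or saturates a residual arc. Distances to the set of deficit nodes never decrease, and they have finitely many possible values. Between two saturations of the same residual arc its reverse lies on a shortest path, so the distance of its tail strictly increases. $\square$

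The next lemma is the central step.

**Lemma 2.4** *Mark some of the augmentations of a run, and let $\alpha:N\to\mathbb R_{\ge0}$. Suppose the following holds just before each marked augmentation, with $v$ its origin. For every $Z\subseteq N\setminus\{v\}$ there is a set $X\subseteq N\setminus Z$ that contains $v$, contains no deficit node, and satisfies*

$$r\bigl(X,N\setminus(X\cup Z)\bigr)\le\alpha(X).$$

*Then the amounts of the marked augmentations sum to at most $\alpha(N)$.*

**Proof** We maintain a set $Z$, initially empty, and the potential

$$\Phi=\min_{Y\supseteq Z}g_b(Y)-\min g_b .$$

The potential starts at zero, is never negative, and does not depend on $x$. Just before a marked augmentation whose origin is outside $Z$, we add the corresponding set $X$ to $Z$. In what follows, $Y$ attains the first minimum.

Adding $X$ raises $\Phi$ by at most $\alpha(X)$. Indeed, $\mathrm{ex}(X\setminus Y)\ge0$ and $Y\supseteq Z$, so (1) gives

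$$g_b(Y\cup X)-g_b(Y)\le r\bigl(X,N\setminus(X\cup Y)\bigr)\le\alpha(X).$$

Raising $b$ to any $b'\ge b$ does not raise $\Phi$. Indeed, if $S$ minimizes $g_{b'}$, then the new potential is at most

$$g_{b'}(Y\cup S)-g_{b'}(S)\le g_b(Y\cup S)-g_b(S)\le g_b(Y)-g_b(Y\cap S)\le\Phi .$$

The middle inequality is submodularity.

Finally, an augmentation of amount $\delta$ from a node of $Z$ lowers $\Phi$ by exactly $\delta$. It lowers $g_b$ by $\delta$ on every superset of $Z$. It leaves the total excess unchanged, so by Lemma 1.1 it leaves $\min g_b$ unchanged.

Every marked augmentation has its origin in $Z$ when it is made. The sets added to $Z$ are disjoint, so $\Phi$ rises by at most $\alpha(N)$ in total. $\square$

**Lemma 2.5** *If both copies of each inner arc $e$ have length $p(e)$, then every run costs at most $8\ln(n+1)(4+\log_2n)W$.*

**Proof** For $D>0$, let $M(D)$ be the total amount of the augmentations whose paths have length at least $D$. Define

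$$q_D(e)=\begin{cases}0&\text{if }p(e)\le D/(2n),\\ \min\{p(e),D\}&\text{otherwise,}\end{cases}\qquad W_D=\sum_e q_D(e)c(e).$$

A simple path of length at least $D$ has $q_D$-length at least $D/2$. Either it contains an arc with $q_D(e)=D$, or it loses at most $D/(2n)$ on each arc. The origin of an augmentation counted in $M(D)$ is therefore at $q_D$-distance at least $D/2$ from every deficit node. In particular, $M(D)=0$ if $W_D=0$.

Suppose $W_D>0$. Let $\omega(u)$ be the sum of $q_D(e)c(e)$ over the inner arcs incident with $u$, so that $\omega(N)=2W_D$. Lemma 1.2, with $R=D/2$ and $\nu=n$, supplies the hypothesis of Lemma 2.4 for

$$\alpha(u)=\frac{2\ln(n+1)}{D}\Bigl(\omega(u)+\frac{2W_D}{n}\Bigr).$$

Hence $D\cdot M(D)\le8\ln(n+1)W_D$.

Every positive number $d$ is at most the sum of the powers $2^j\le d$ with $j\in\mathbb Z$. The cost of the run is therefore at most

$$\sum_{j\in\mathbb Z}2^jM(2^j)\le8\ln(n+1)\sum_e c(e)\sum_{j\in\mathbb Z}q_{2^j}(e).$$

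Fix $e$. The terms with $2^j\le p(e)$ sum to at most $2p(e)$. At most $2+\log_2n$ terms have $p(e)<2^j<2n\,p(e)$, and each equals $p(e)$. All other terms are zero. $\square$

**Proof of Theorem 2.2** Reversing all arcs and exchanging $s$ with $t$ turns the decreasing case into the increasing one, so assume that the values increase. Fix $i$, write $\mu=\lambda_{i-1}$ and $\lambda=\lambda_i$, and choose $x\in Q(\mu)$ attaining $h(\mu,\lambda)$. We move $x$ into $Q(\lambda)$ in two stages, using the prices as lengths.

In the first stage, apply Lemma 2.3 to raise the supply vector from $b_\mu$ to $b_\lambda$. An augmentation raises $\mathrm{out}$ at its origin $v$ to at most $b_\lambda(v)\le c_v(\lambda)$. It lowers $\mathrm{out}$ at its end $w$ to no less than $b_\mu(w)\ge-\hat c_w(\mu)$. The result $x'$ is therefore settled for $b_\lambda$ and satisfies

$$-\hat c_v(\mu)\le\mathrm{out}_{x'}(v)\le c_v(\lambda)\quad\text{for all }v.$$

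The second stage returns the flow that the smaller sink arcs can no longer take. For the supply vector $-\hat c(\mu)$, the pseudoflow $x'$ has no positive excess, and so it is settled. Apply Lemma 2.3 to raise this vector to $-\hat c(\lambda)$, and call the result $y$. The zero pseudoflow has total excess zero for $-\hat c(\lambda)$. By Lemma 1.1 so does $y$, which gives the lower bounds in (2).

An augmentation of the second stage raises $\mathrm{out}$ at its origin $v$ to at most $-\hat c_v(\lambda)\le b_\lambda(v)\le c_v(\lambda)$. Thus it preserves the upper bounds in (2). Measured against $b_\lambda$, it removes $\delta$ units of positive excess from $v$ and creates at most $\delta$ units at its end. So the total excess for $b_\lambda$ stays minimum, and $y\in Q(\lambda)$ by Lemma 1.1.

It follows that $h(\mu,\lambda)\le\|x-y\|$, and this is at most the cost of the two stages. The first stages for all $i$ together form one run, since a run may replace one settled pseudoflow by another. The second stages form another run. Apply Lemma 2.5 to both. $\square$

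A small drift does not yet mean few changes, since many arcs could each change a little. Call an inner arc *partial* in $x$ if $0<x(e)<c(e)$. Call a flow *basic* if its partial arcs contain no undirected cycle. From now on the prices are $p(e)=1/c(e)$ unless stated otherwise, so $W\le m$.

**Lemma 2.6** *Given a basic maximum flow of $G(\mu)$, one minimum cost flow computation finds a basic maximum flow of $G(\lambda)$ that differs from it on at most $h(\mu,\lambda)+4n$ arcs.*

**Proof** Let $x$ be the inner part of the given flow. Choose $y\in Q(\lambda)$ to minimize the affine function

$$L(y)=\sum_{e:\,x(e)=0}\frac{y(e)}{c(e)}+\sum_{e:\,x(e)=c(e)}\Bigl(1-\frac{y(e)}{c(e)}\Bigr).$$

This is a minimum cost maximum flow problem, solvable in strongly polynomial time [13]. Since $L(y)\le\|x-y\|$ for every pseudoflow $y$, the minimum is at most $h(\mu,\lambda)$.

While the partial arcs of $y$ contain a cycle, push flow around it in a direction that does not raise $L$, until some arc ceases to be partial. This makes $y$ basic.

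At most $2n$ arcs are partial in $x$ or in $y$, and at most $2n$ arcs meet $s$ or $t$. Every other arc on which the two flows differ contributes exactly 1 to $L(y)$. $\square$

**Proof of Theorem 2.1** Start with any basic maximum flow of $G(\lambda_1)$, which makes at most $m$ changes. Obtain each later flow from its predecessor by Lemma 2.6. By Theorem 2.2, the number of changes is at most $m+4kn+O(m\log^2n)$. $\square$

For dense networks with comparable capacities, both logarithms can be removed.

**Theorem 2.7** *If the inner capacities lie within a factor $\gamma$ of each other and the values are given in order, then the same algorithm makes $O(\gamma n^2+kn)$ changes.*

**Proof** Scale the network so that the inner capacities lie in $[1,\gamma]$. Then $1/c(e)\le1$, so it suffices to show that every run costs $O(\gamma n^2)$ when all lengths are 1.

Let $D\ge1$ be an integer, and let $v$ be at distance at least $D$ from every deficit node. Delete any set $Z\not\ni v$. Let $X_j$ be the ball of radius $j$ around $v$, and put $\sigma_j=\sqrt{|X_j|}$, with $\sigma_{-1}=0$. The differences $\sigma_{j+1}-\sigma_{j-1}$ for $0\le j<D$ sum to at most $2\sqrt n$. Fix $j$ for which the difference is at most $\eta=2\sqrt n/D$.

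At most $\min\{2\sigma_j\eta,\sigma_j^2\}$ nodes are at distance $j$, and at most $2\sigma_j\eta+\eta^2$ are at distance $j+1$. The product of these two numbers is at most $5\sigma_j^2\eta^2$. The residual capacity from one node to another is at most $2\gamma$. So the capacity leaving $X_j$ is at most $40\gamma n|X_j|/D^2$.

Lemma 2.4 now gives $M(D)\le40\gamma n^2/D^2$. The run costs $\sum_{D\ge1}M(D)=O(\gamma n^2)$. $\square$

**Theorem 2.8** *For $n\le m\le n^2$ and any $k\ge1$, there is an instance with $O(n)$ nodes, $O(m)$ arcs, unit inner capacities and increasing values on which every algorithm makes $\Omega(m+kn)$ changes. Also, the sum in Theorem 2.2 can be $\Omega(W\log n)$.*

**Proof** For the first claim, take a bipartite graph with $m$ arcs, and give it source and sink capacities large enough that every maximum flow saturates all $m$ arcs. Add a separate path of $n$ arcs, with source capacity $\lambda$ at its first node and sink capacity 1 at its last. With $\lambda_i=i/k$, every arc of the path changes at every step.

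For the second claim, take a directed path on the nodes $1,\dots,2^H$, with all inner capacities, sink capacities and prices equal to 1. At step $j=1,\dots,H$, the source capacity of a node is 0 if $2^j$ divides its number, and 1 otherwise. Every maximum flow saturates all source arcs.

At a step $j<H$, let $x$ be 1 on the $2^j-1$ arcs preceding each odd multiple $a$ of $2^j$, and 0 elsewhere. This is the inner part of a maximum flow. At step $j+1$, all nodes strictly between $a-2^j$ and $a+2^j$ have source capacity 1. So every maximum flow is nondecreasing along that segment, and differs from $x$ there by at least $2^j-1$ in norm. There are $2^{H-j-1}$ such segments, with no arcs in common. Each of the $H-1$ drifts is therefore at least $2^H/4$, while $W<2^H$. $\square$

**Remark** Thus Theorem 2.7 is tight for dense networks and constant $\gamma$, and Theorem 2.1 is tight when $k\ge(m/n)\log^2n$. We do not know whether the factor $\log^2n$ in Theorem 2.1 can be reduced, or whether $O(n^2+kn)$ holds for all capacities.

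## 3 Few changes for parameters given out of order

Gusfield and Martel [9] and Gusfield and Tardos [10] also find the minimum *cuts* when the values arrive in any order. For the flows, comparing each answer with its predecessor is no longer useful. The values may alternate between one that forces all arcs to be empty and one that forces them to be full, which gives $\Omega(km)$ changes.

We therefore let the algorithm describe $f_i$ by naming any one of $f_0,\dots,f_{i-1}$ and listing the arcs on which $f_i$ differs from it, with their new values. Each listed arc counts as one change.

**Theorem 3.1** *In a monotone parametric network with real capacities, if $\lambda_1,\dots,\lambda_k$ are given in any order, then maximum flows can be chosen and described in this way, on line, with $O(m\log^3n+kn)$ changes in total. Each flow takes at most two minimum cost flow computations.*

**Proof** A repeated value needs no changes, so assume that the values are distinct. Start with a basic maximum flow. For each later $\lambda_i$, find the nearest earlier value on each side, where one exists. Apply Lemma 2.6 to the flows at these values, and keep the result with fewer changes.

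For the analysis, sort all the values as $\mu_1<\dots<\mu_k$. Place them on a line at positions given by $P(\mu_1)=0$ and

$$P(\mu_{j+1})=P(\mu_j)+h(\mu_j,\mu_{j+1})+h(\mu_{j+1},\mu_j).$$

By Theorem 2.2, used in both directions, the positions lie in $[0,\Lambda]$ for some $\Lambda\ge1$ with $\Lambda=O(m\log^2n)$. The drift satisfies the triangle inequality, so $h(\mu,\lambda)\le|P(\mu)-P(\lambda)|$ for any two of the values.

For $i\ge2$, let $d_i=\min_{j<i}|P(\lambda_i)-P(\lambda_j)|$. Since $P$ is monotone, one of the values tried by the algorithm attains this minimum. Step $i$ therefore makes at most $d_i+4n$ changes.

For any $d>0$, the values $\lambda_i$ with $d_i\ge d$, together with $\lambda_1$, have positions at least $d$ apart. Hence the $j$th largest of the $d_i$ is at most $\Lambda/j$. The terms with $j>\Lambda$ are less than 1, so

$$\sum_i d_i\le k+\Lambda(1+\ln\Lambda).$$

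Since $m\le n^2$, we have $\ln\Lambda=O(\log n)$, and the theorem follows. $\square$

In this setting the bound $O(m+kn)$ is unattainable.

**Theorem 3.2** *For $2n\le m\le n^2$, there is an instance with $O(n)$ nodes, $O(m)$ arcs and $k\le m/n$ values, given out of order, that requires $\Omega(m\log(m/n))$ changes.*

**Proof** Take a bipartite graph with $m$ unit arcs directed from left to right. Give each left node $v$ source capacity $\lambda\deg(v)$, and each right node $w$ sink capacity $\deg(w)$. For $0\le\lambda\le1$ the maximum flow has value $\lambda m$. So maximum flows at $\mu$ and $\lambda$ differ on at least $m|\lambda-\mu|$ arcs.

In round $j=1,\dots,\lfloor\log_2(m/n)\rfloor$, present the $2^{j-1}$ odd multiples of $2^{-j}$ in $[0,1]$. Each is at least $2^{-j}$ away from zero and from every earlier value. Every round therefore needs at least $m/2$ changes. $\square$

## 4 An Application: Migration of Divisible Jobs

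There are $K$ machines with real capacities. Jobs arrive one at a time, each with a real size and a set of allowed machines, among which it may be split. After each arrival, the total volume assigned must be as large as possible. Accepted volume may not be dropped, but it may *migrate* to another allowed machine.

For unit jobs, the theorem of [1] bounds the amortized migration by a squared logarithm. The lemmas above give such a bound for arbitrary real sizes, with a factor that depends only on the number of machines.

**Theorem 4.1** *Divisible jobs can be assigned on line so that the accepted volume $V$ is always maximum and the total volume migrated is at most $2\ln(K+1)(1+\ln K)\,V$.*

**Proof** Let $N$ consist of the jobs and the machines. Join each job to its allowed machines by arcs whose capacity exceeds the total size of all jobs. Give forward copies length 0 and backward copies length 1. The supply of a machine is minus its capacity. The supply of a job is 0 until it arrives, and is then raised to its size by the procedure of Lemma 2.3.

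No residual arc enters a job that has not arrived, so this is an online algorithm. The deficit nodes are the machines with spare room. The total excess is the rejected volume, which is minimum by Lemma 1.1. The cost of an augmentation is the volume that it migrates. Neither the load of a machine nor the accepted part of a job ever decreases.

Assume $V>0$. Let $\omega$ be zero on the jobs and equal to the final load on each machine. Then $\omega$ meets the condition of Lemma 1.2 at all times, and $\omega(N)=V$. Fix an integer $D\ge1$ and mark the augmentations of length at least $D$. Put $\alpha=0$ on the jobs, and on each machine $u$ put

$$\alpha(u)=\frac{\ln(K+1)}{D}\Bigl(\omega(u)+\frac VK\Bigr).$$

We check the hypothesis of Lemma 2.4 for an origin $v$ and a set $Z\not\ni v$. If all machines allowed for $v$ lie in $Z$, take $X=\{v\}$. Otherwise every ball around $v$ contains a machine, and Lemma 1.2 with $R=D$ and $\nu=K$ gives a suitable $X$. Hence the marked amounts sum to at most $2\ln(K+1)V/D$.

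Every path length is an integer less than $K$. Summing over $D=1,\dots,K-1$ gives the bound. $\square$
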